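# Expert with Short Histories: Regret Limits of Hierarchical Online Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that has seen many past users should adapt quickly to a new one. The Expert with Clustering (EWC) algorithm of Zhou et al. (2024) clusters offline users and runs Hedge over $K$ centroids, with regret $O(N\sqrt{T\log K}+NT)$ for $N$ users and $T$ rounds. We study how far this can be improved when each offline user is observed for only $T'$ rounds. We consider two options, noisy choices that the recommendation does not affect, and learners that, like EWC, serve each online user separately.

Suppose that users share a finitely supported context distribution in $\mathbb R^d$, and that each user's most likely choice follows one of $K\ge3$ linear rules. For $T'\ge\max\{2,\ln K\}$ and sufficiently many offline users, we show that the minimax regret is
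$$N\min\Big\{\sqrt{dT},\ \sqrt T+\frac{T^{3/4}}{\sqrt{T'}}\Big\}$$
up to a factor polylogarithmic in $KT$. In high dimension, histories of length about $\sqrt T$ are therefore necessary and sufficient for regret about $N\sqrt T$. Without any cluster assumption, two offline rounds per user suffice to come within $O(NK^{1/4}T^{3/4})$ of the best $K$ centroids. If instead each user may have their own context distribution and $d\ge T$, regret $\Omega(NT/T'^2)$ is unavoidable, even with two preference types.

## 1 Introduction

Route recommenders serve large populations but often know little about any one driver. EWC (Zhou et al., 2024) responds by extracting $K$ representative preference rules from offline records and treating them as experts for each new driver. Its regret bound has a term $2N\sqrt{T\log K}$ from Hedge and a term linear in $T$ from the quality of the centroids. If the population has exactly $K$ preference rules and clustering finds them, only the first term remains.

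The difficulty is that the offline records are short. A driver's rule cannot be read from a few noisy choices, and adding drivers does not lengthen any record. Whether the first term is attainable is thus a question about the information in the data, and it applies to every algorithm.

In this paper, we answer it up to logarithmic factors for populations with $K\ge3$ exact types, a shared context distribution, and $T'\ge\max\{2,\ln K\}$. Unlimited offline data reduce the dimension of the online problem from $d$ to
$$d_{\rm eff}=\min\{d,\ 1+\sqrt T/T'\},$$
and no further. In our hard populations, users who always lean toward the same option conceal the rule of a third type completely. The algorithm that nearly matches this bound uses majority votes to predict strong preferences and a small class of corrections to predict weak ones.

### 1.1 Related Works

**Experts from clustering.** The analysis of Zhou et al. (2024) bounds regret in terms of the centroids, and its Gaussian mixture corollary assumes that clustering returns the optimal ones. Zhou, Cho and Wu (2024) obtain a bound of the same order for users who are influenced by recommendations. Loss-based clustering also appears in federated learning (Ghosh et al., 2020; Mansour et al., 2020). Our lower bounds are not restricted to methods that cluster.

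**Meta-learning from few samples per task.** This is the closest literature. For mixed linear regression, Kong et al. (2020) use products of two samples from one task to recover the span of $K$ regression vectors. We borrow this device. Their second-moment matrix has rank at most $K$. Our types fix only the signs of a user's preferences, so that rank can be arbitrarily large.

Aliakbarpour et al. (2024) and Alon et al. (2024) show that short certificates of non-realizability allow noiseless meta-learning from boundedly many samples per task. The forbidden tuples in Lemma 4.6 adapt this idea to noisy choices. The agnostic bounds of Aliakbarpour et al. use order $\varepsilon^{-2}$ samples per task for error $\varepsilon$, which here means $T'$ of order $T$ for $\sqrt T$ regret.

**Populations of parameters.** Tian, Kong and Valiant (2017) and Vinayak et al. (2019) show that $T'$ tosses per coin determine a population of coin biases to accuracy $\Theta(1/T')$. We need a dimension-free counterpart, and we must also account for what the online rounds reveal below this resolution. Moment matching by duality is a classical lower bound method (Lepski, Nemirovski and Spokoiny, 1999). Diakonikolas, Kane and Stewart (2017) use moment matching to hide a direction from statistical queries.

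### 1.2 Contributions

In the model of Section 2, we prove the following results.

1. With a shared context distribution and three types, every learner has worst-case regret at least $N\sqrt{d_{\rm eff}T}/333$, however many offline users it sees (Theorem 4.4).
2. For $K$ types, a shared context distribution, and $T'\ge\max\{2,\ln K\}$, we match this bound up to a factor $O(\ln^{7/4}(KT))$ (Theorem 4.8). This result is information-theoretic: we do not bound the running time or the number of offline users it needs.
3. For arbitrary populations with a shared context distribution, a two-round variant of EWC comes within $O(NK^{1/4}T^{3/4})$ of the best $K$ centroids, using $O(KT(d+\ln T))$ offline users (Theorem 4.9).
4. With user-specific context distributions and $d\ge T$, the linear term cannot be removed for any fixed $T'$ (Theorem 4.5).

## 2 Problem Formulation

A context $x\in\mathbb R^d$ describes two options, and $y\in\{\pm1\}$ is the user's choice. Let $\mathcal H$ be the class of linear rules $x\mapsto\operatorname{sign}(\theta\cdot x)$, with $\operatorname{sign}(0)=1$. A bias can be included as an extra coordinate.

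Except in Theorem 4.5, all users draw contexts from one known distribution $D$ with finite support $X$. None of our regret bounds depends on $|X|$. Write $\langle f,g\rangle=\mathbb E_{x\sim D}f(x)g(x)$.

A *user* is a vector $\eta\in[-1,1]^X$, where $\eta(x)=\mathbb E[y\mid x]$. Given the user, rounds are i.i.d. and do not depend on the recommendations. A *population* $P$ is a distribution over users. It has *$K$ types* if there are $h_1,\dots,h_K\in\mathcal H$ such that almost every user satisfies
$$h_k(x)\eta(x)\ge0\quad\text{for all }x\in X$$
for some $k$. Users of one type prefer the same options, but the strength of their preferences can vary freely.

The learner receives $T'$ rounds from each of $N'$ independent users drawn from $P$. It then serves $N$ fresh users for $T$ rounds each, observing every choice. **As in EWC, it does not pool data across online users.**

In round $t$, the learner uses a rule $f_t:X\to[-1,1]$, computed from the offline data and this user's earlier rounds. It recommends a random sign with mean $f_t(x_t)$, and so errs with probability $(1-\langle\eta,f_t\rangle)/2$. The regret per user is
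$$R=\frac12\sum_{t=1}^T\mathbb E\Big[\max_{h\in\mathcal H}\langle\eta,h\rangle-\langle\eta,f_t\rangle\Big].$$
Thus $NR$ is the expected regret of Zhou et al. (2024), with each user's best linear rule as the oracle. The loss of the best $K$ centroids is
$$l_K(P)=\min_{h_1,\dots,h_K\in\mathcal H}\frac12\mathbb E\Big[\max_{h\in\mathcal H}\langle\eta,h\rangle-\max_k\langle\eta,h_k\rangle\Big].$$
It is zero when $P$ has $K$ types.

The *history law* of $P$ is the distribution of one offline record. A record has probability $\mathbb E\prod_{t\le T'}D(x_t)(1+y_t\eta(x_t))/2$. Conversely, $\mathbb E[y_1\cdots y_j\mid x_1,\dots,x_j]=\mathbb E\prod_{t\le j}\eta(x_t)$. Hence **two populations have the same history law exactly when they have the same moments of degree at most $T'$.**

Throughout, $c,C,C_0,C_1$ are positive absolute constants.

## 3 Experts from Short Histories

### 3.1 General Framework

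We first assume that the history law is known exactly. Let $K,T,T'\ge2$, and put
$$\Lambda=\ln(KT),\qquad q=\min\{\lfloor T'/2\rfloor,\lceil\ln K\rceil\}.$$
Let $n$ be the largest positive odd integer at most $T'/(C_0\Lambda^3)$, or $n=1$ if there is none. The constant $C_0\ge8$ is fixed in Lemma 4.6. Then
$$\frac1n\le\frac{3C_0\Lambda^3}{T'},\qquad 2q(2n-1)\le T'.\tag{1}$$

Define
$$\varphi(z)=\frac{\sin^2(n\arcsin z)}{n^2z}.$$
Since $n$ is odd, $\sin(n\arcsin z)$ is a Chebyshev polynomial up to sign, so $\varphi$ is a polynomial of degree $2n-1$. On $[-1,1]$,
$$z\varphi(z)\ge0,\qquad|\varphi(z)|\le\frac1n,\qquad|\varphi(z)|\ge\frac{|z|}3\ \text{ if }|z|\le\frac1n.\tag{2}$$
The second bound follows from $|\sin n\psi|\le\min\{1,n|\sin\psi|\}$. For the third, $\psi=\arcsin z$ satisfies $|n\psi|\le\pi/2$, so $|\sin n\psi|\ge2n|z|/\pi$.

For $g\in\mathbb R^X$, define the seminorm
$$\|g\|_P=\Big(\mathbb E_P\Big(\sum_xg(x)\varphi(\eta(x))\Big)^{2q}\Big)^{1/(2q)}.$$
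By (1), the history law determines it. Finally, set
$$\Gamma=\frac{K^{1/(2q)}\sqrt{2q}}{n},\qquad\tau=\sqrt\Gamma\,T^{-1/4},$$
and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1 (Majority votes with corrections).**

1. Choose any $K$-type population $P'$ with the given history law. Let $h'_1,\dots,h'_K$ be its rules.
2. Let $\mathcal B$ consist of all majority votes of $m_0$ of these rules, with repetition, where $m_0$ is the least odd integer at least $18\ln T$.
3. Define
$$\mathcal V=\Big\{v\in\mathbb R^X:\sum_xg(x)v(x)\le K^{1/(2q)}\|g\|_P\text{ for all }g\Big\},$$
$$\mathcal F=\{\operatorname{clip}(b+v/\tau):b\in\mathcal B,\ v\in\mathcal V\}.$$
4. For each online user, follow the leader: choose $f_t\in\arg\max_{f\in\mathcal F}\sum_{s<t}y_sf(x_s)$.

The class $\mathcal F$ is compact, so the maximum is attained. The population $P'$ need not be the true one. We will show that its majority votes are still almost always right where $|\eta(x)|>1/n$. The corrections handle the remaining contexts.

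### 3.2 Clustering with a Two-round Distance

The second algorithm keeps EWC's online stage and changes its offline stage. It clusters rules according to
$$\widehat{\rm dist}(h,h')=\frac1{N'}\sum_{i=1}^{N'}\prod_{t=1}^2y_{i,t}\big(h(x_{i,t})-h'(x_{i,t})\big).$$
Each factor is twice the difference between the two rules' losses in one round.

**Algorithm 2 (Two-round EWC).** Set $\alpha=(KT)^{-1/2}$. Choose a maximal set $\mathcal C\subseteq\mathcal H$ whose distinct members satisfy $\widehat{\rm dist}>2\alpha$. Run Hedge over $\mathcal C$ for each online user.

The set $\mathcal C$ may have far more than $K$ members.

## 4 Regret analysis

We use the following published results.

- **Hedge** over $J$ experts with losses in $[0,1]$ has regret at most $2\sqrt{T\ln J}$ (Freund and Schapire, 1997).
- **The Markov brothers' inequalities.** A polynomial $p$ of degree at most $k$ satisfies $|p^{(j)}(0)|\le k^j\max_{[-1,1]}|p|$ and $|p^{(j)}(0)|\le(2k^2)^j\max_{[0,1]}|p|$ (see Natanson, 1964).
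- **Jackson's theorem.** An $L$-Lipschitz function on $[-1,1]$ is uniformly within $CL/k$ of a polynomial of degree at most $k$ (see Natanson, 1964).
- **Bonami's inequality.** A polynomial $F$ of degree at most $j$ in independent fair bits satisfies $\|F\|_4\le3^{j/2}\|F\|_2$ (Bonami, 1970).
- **Sudakov's inequality.** If $J$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\ln J}$.

For the last result, and for the standard symmetrization, contraction, Khintchine, bounded differences and VC inequalities, see Boucheron, Lugosi and Massart (2013).

### 4.1 Lower Bounds

The first lemma adds users whose moments cancel those of one special user.

**Lemma 4.1 (Hiding a user).** Let $I\ni0$ be a compact interval. Suppose that $|p^{(j)}(0)|\le M^j\max_I|p|$ for all $j\ge1$ and all polynomials $p$ of degree at most $T'$. Let $\{w_h\}$ be a family of vectors and $Z_1,\dots,Z_{T'}$ bounded random vectors in one Euclidean space. Suppose that
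$$|F(w_h)|\le A^j\,\mathbb E|F(Z_j)|\tag{3}$$
for every $h$ and every homogeneous polynomial $F$ of degree $j\in\{1,\dots,T'\}$.

If $0<\varepsilon AM\le1/2$, there are probability measures $P_h$ whose moments of degree at most $T'$ do not depend on $h$. Each places half its mass at $\varepsilon w_h$, and the other half on points $az$ with $a\in I$ and $z\in\bigcup_j\operatorname{supp}Z_j$.

*Proof.* By Hahn–Banach and the Riesz representation theorem, there are signed measures $\nu_j$ on $I$ with
$$\|\nu_j\|\le M^j/j!,\qquad\int a^i\,d\nu_j(a)=\mathbf 1_{i=j}\quad(0\le i\le T').$$
Write $d\nu_j=s_j\,d|\nu_j|$, where $s_j=\pm1$. By (3) and Hahn–Banach in $L^1$, there are functions $\psi_{j,h}$ with $|\psi_{j,h}|\le1$ such that
$$F(w_h)=A^j\,\mathbb E[F(Z_j)\psi_{j,h}(Z_j)]$$
for all homogeneous $F$ of degree $j$. Define a nonnegative measure $Q_h$ by
$$\int F\,dQ_h=\sum_{j=1}^{T'}(\varepsilon A)^j\int\mathbb E\big[F(aZ_j)\big(1-s_j(a)\psi_{j,h}(Z_j)\big)\big]\,d|\nu_j|(a).$$

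Let $F$ be a polynomial of degree at most $T'$, with homogeneous parts $F_j$. Since $\int F(az)\,d\nu_j(a)=F_j(z)$, the subtracted terms sum to $\sum_{j\ge1}\varepsilon^jF_j(w_h)=F(\varepsilon w_h)-F(0)$. Therefore
$$F(\varepsilon w_h)+\int F\,dQ_h=F(0)+\sum_{j=1}^{T'}(\varepsilon A)^j\int\mathbb EF(aZ_j)\,d|\nu_j|(a).$$
The right side does not depend on $h$. Taking $F=1$ shows that every $Q_h$ has the same mass $\kappa\le e^{\varepsilon AM}-1<1$. Set $P_h=\frac12(\delta_{\varepsilon w_h}+Q_h+(1-\kappa)\delta_0)$. ∎

The next lemma is Assouad's argument. It describes a user by the joint law $p$ of $(x,y)$, so it also covers user-specific context distributions.

**Lemma 4.2 (Cost of a hidden user).** Let $X=\{e_1,\dots,e_r\}$ consist of standard basis vectors. Suppose that the populations $P_h$, $h\in\{\pm1\}^r$, have the same history law. Suppose that $P_h$ gives mass at least $1/2$ to a user $p_h$ with
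$$p_h(e_i,1)-p_h(e_i,-1)=\varepsilon h_i/r.$$
If $T\cdot{\rm KL}(p_h\|p_{h'})\le1/2$ whenever $h$ and $h'$ differ in one coordinate, then every learner has $R\ge\varepsilon T/8$ on some $P_h$.

*Proof.* Every sign pattern on $X$ is a linear rule, so no user has negative expected regret. On user $p_h$, round $t$ costs $(\varepsilon/r)\sum_i\mathbb E[(1-h_if_t(e_i))/2]$.

Let $h$ and $h'$ differ only in coordinate $i$. The offline data have the same law in both cases. By Pinsker's inequality, the laws of all data seen before round $t$ are within total variation $1/2$. The two error probabilities at $e_i$ therefore sum to at least $1/2$. Averaged over $h$, the regret on $p_h$ is at least $\varepsilon T/4$, and this user has probability at least $1/2$. ∎

**Lemma 4.3.** Let $U$ be uniform on $[0,1]^r$. For every homogeneous polynomial $F$ of degree $j$ and every $h\in\{\pm1\}^r$,
$$|F(h)|\le(12\sqrt r)^j\,\mathbb E|F(U)|.$$

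*Proof.* Let $\mathbf c$ be the vector of monomial coefficients of $F$. There are at most $r^j$ monomials, so $|F(h)|\le r^{j/2}\|\mathbf c\|_2$.

The monic Legendre polynomial of degree $i$ on $[0,1]$ has $L^2$ norm $\binom{2i}{i}^{-1}(2i+1)^{-1/2}\ge4^{-i}$. Expand $F$ in the orthogonal basis of products of these polynomials. The coefficients of total degree $j$ are exactly $\mathbf c$. Hence $\|\mathbf c\|_2\le4^j\|F(U)\|_2$.

Each coordinate of $U$ is a linear function of its binary digits. Bonami's inequality, applied to truncated expansions and passed to the limit, gives $\|F(U)\|_4\le3^{j/2}\|F(U)\|_2$. Hölder's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ then gives $\|F(U)\|_2\le3^j\|F(U)\|_1$. Combining the three estimates proves the lemma. ∎

**Theorem 4.4 (Lower bound with shared contexts).** For all $d,T,T'\ge1$, there is a context distribution $D$ with the following property. For every $N'$ and every learner, some population with three types has
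$$R\ge\frac{\sqrt{d_{\rm eff}T}}{333}.$$
This holds even if the learner is given the exact history law.

*Proof.* Set
$$r=\min\{d,\max\{1,\lfloor\sqrt T/T'\rfloor\}\},\qquad\varepsilon=\tfrac1{24}\sqrt{r/T}.$$
Then $r\ge d_{\rm eff}/3$ and $\varepsilon\le1/24$. Let $D$ be uniform on $e_1,\dots,e_r$.

If $T'\le\sqrt T$, apply Lemma 4.1 with
$$I=[-1,1],\quad M=T',\quad w_h=h,\quad Z_j=U,\quad A=12\sqrt r.$$
Lemma 4.3 supplies (3), and $\varepsilon AM=rT'/(2\sqrt T)\le1/2$. Half of $P_h$ is the user $\eta=\varepsilon h$. The other half lies in $[0,1]^r\cup[-1,0]^r$. Thus $P_h$ has the three types $h$, $+\mathbf 1$ and $-\mathbf 1$, and its history law does not depend on $h$.

If $T'>\sqrt T$, then $r=1$. Take both populations $P_h$ to be uniform on $\{\pm\varepsilon\}$.

In either case, the users $\varepsilon h$ and $\varepsilon h'$ for neighboring $h,h'$ have one-round divergence
$$\frac\varepsilon r\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon^2}r\le\frac1{2T}.$$
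Lemma 4.2 gives $R\ge\sqrt{rT}/192\ge\sqrt{d_{\rm eff}T}/333$. ∎

When users can concentrate on different contexts, the factor $\sqrt r$ in $A$ disappears. In the next theorem, each user's regret is measured under that user's own context distribution.

**Theorem 4.5 (Linear regret with user-specific contexts).** Suppose that users may have different context distributions and that $d\ge T$. For every $N'$ and every learner, some population with two types has
$$R\ge\frac{T}{192\,T'^2}.$$

*Proof.* Take $r=T$ and $X=\{e_1,\dots,e_r\}$. Let $p_0$ be uniform on $X\times\{\pm1\}$, and put
$$z_i=\delta_{(e_i,1)}-p_0,\qquad w_h=\frac1r\sum_ih_iz_i,\qquad Z_j=\frac1j\sum_{s=1}^j\xi_sz_{i_s}.$$
Here the $i_s$ are uniform on $\{1,\dots,r\}$, the $\xi_s$ are uniform on $\{0,1\}$, and all are independent.

For a homogeneous $F$ of degree $j$, the polarization identity gives
$$F(w_h)=\frac{2^j}{j!}\,\mathbb E\Big[\prod_sh_{i_s}\cdot(-1)^{j-\sum_s\xi_s}\,F\Big(\sum_s\xi_sz_{i_s}\Big)\Big].$$
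Since $j^j/j!\le e^j$, condition (3) holds with $A=2e$.

Apply Lemma 4.1 with $I=[0,1]$, $M=2T'^2$ and $\varepsilon=1/(24T'^2)$, and translate the resulting measures by $p_0$. The probability of a record is a polynomial of degree $T'$ in the user's law. Hence the history law does not depend on $h$.

Each point $p_0+aZ_j$ is a mixture of $p_0$ and point masses with choice $+1$, so it is a user of type $+\mathbf 1$. The vector $p_h=p_0+\varepsilon w_h$ sums to one, has all entries at least $1/(4r)$, and satisfies $p_h(e_i,1)-p_h(e_i,-1)=\varepsilon h_i/r$. It is therefore a user of type $h$.

If $h$ and $h'$ differ only at $i$, then $p_h-p_{h'}=\pm2\varepsilon z_i/r$, where $\|z_i\|_2\le1$. Thus
$${\rm KL}(p_h\|p_{h'})\le\chi^2(p_h\|p_{h'})\le\frac{16\varepsilon^2}r\le\frac1{2T}.$$
Lemma 4.2 completes the proof. ∎

### 4.2 Upper Bounds

We return to a shared context distribution. In the next two lemmas, $P$ is any $K$-type population with the history law given to Algorithm 1.

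The first proof uses polynomial amplification as in Diakonikolas et al. (2010). It also uses the minimax argument behind boosting and hard-core sets (Impagliazzo, 1995; Freund and Schapire, 1996).

**Lemma 4.6 (Strong preferences).** If $C_0$ is large enough, then
$$\mathbb E_P\min_{b\in\mathcal B}D\{x:b(x)\eta(x)<-1/n\}\le3/T.$$

*Proof.* If $n=1$, the set is empty. Assume $n>1$, so that $T'\ge C_0\Lambda^3n$. Put
$$m=\lceil3\ln(2K)\rceil,\qquad\beta=\tfrac12\,4^{-m}T^{-m-1}.$$

*Step 1: a polynomial test.* Consider the function that equals $1/8$ on $[-1,0]$, equals $7/8$ on $[1/n,1]$, and is linear in between. By Jackson's theorem, it is within $1/8$ of a polynomial of degree $O(n)$. Compose that polynomial with $u\mapsto\Pr({\rm Bin}(k,u)\ge k/2)$, where $k=\lceil8\ln(1/\beta)\rceil$. By Hoeffding's inequality, the result $\chi:[-1,1]\to[0,1]$ satisfies
$$\chi\le\beta\text{ on }[-1,0],\qquad\chi\ge\tfrac12\text{ on }[1/n,1].$$
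Its degree is $O(n\Lambda^2)$.

Call $(\mathbf x,\sigma)\in X^m\times\{\pm1\}^m$ *forbidden* if no $h'_l$ satisfies $h'_l(x_i)=\sigma_i$ for all $i$. Define
$$F(\eta)=\mathbb E_{\mathbf x\sim D^m}\sum_{\sigma:\,(\mathbf x,\sigma)\text{ forbidden}}\ \prod_{i=1}^m\chi(\sigma_i\eta(x_i)).$$
This polynomial has degree $O(n\Lambda^3)$. We fix $C_0$ so that the degree is at most $T'$.

For a user of type $h'_l$, every product contains a factor with $\sigma_i\eta(x_i)\le0$. Consequently,
$$\mathbb E_PF=\mathbb E_{P'}F\le2^m\beta.$$

*Step 2: true users produce few forbidden tuples.* Given $\eta$, let $L=\{x:|\eta(x)|>1/n\}$ and $g=\operatorname{sign}\eta$. Let $w(\eta)$ be the $D^m$-measure of the tuples in $L^m$ that are forbidden when labeled by $g$.

Then $F\ge2^{-m}w$, so $\mathbb E_Pw\le\frac12T^{-m-1}$. With probability at least $1-1/T$, we therefore have $w(\eta)<\frac12T^{-m}$. Fix such a user. It suffices to find $b\in\mathcal B$ with $D(L\cap\{b\ne g\})\le2/T$. We may assume $D(L)\ge1/T$.

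*Step 3: a majority vote.* Let $\mathcal S$ be the set of probability measures $\mu$ on $L$ with $\mu\le T\cdot D$. It is nonempty, compact and convex.

For $\mu\in\mathcal S$, a tuple drawn from $\mu^m$ and labeled by $g$ is forbidden with probability less than $1/2$. If every $h'_l$ had $\mu(h'_l\ne g)\ge1/3$, that probability would be at least $1-K(2/3)^m\ge1/2$. Hence some $h'_l$ has error below $1/3$ under $\mu$.

By the minimax theorem, there is a distribution $\lambda$ on $\{1,\dots,K\}$ such that
$${\rm err}(x)=\lambda\{l:h'_l(x)\ne g(x)\}$$
has mean at most $1/3$ under every $\mu\in\mathcal S$. The set $\{x\in L:{\rm err}(x)>1/3\}$ has $D$-measure below $1/T$. Otherwise, $D$ conditioned on that set would belong to $\mathcal S$ and violate this bound.

At every other point of $L$, the majority of $m_0$ independent draws from $\lambda$ errs with probability at most $e^{-m_0/18}\le1/T$. Some such majority is the required $b$. ∎

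**Lemma 4.7 (Weak preferences).**
$$\mathbb E_P\Big[\langle|\eta|,1\rangle-\max_{f\in\mathcal F}\langle\eta,f\rangle\Big]\le6\tau+\frac6T.$$

*Proof.* Assign each user to the first type that fits. For each type $k$ of probability $\pi_k>0$, put
$$u_k(x)=\mathbb E[\varphi(\eta(x))\mid k],\qquad\gamma_k=\min\{1,K\pi_k\}.$$
Hölder's inequality gives $\sum_xg(x)u_k(x)\le\pi_k^{-1/(2q)}\|g\|_P$. Since $\gamma_k\le(K\pi_k)^{1/(2q)}$, it follows that $\gamma_ku_k\in\mathcal V$. By (2), there is no cancellation within a type:
$$h_k(x)u_k(x)=|u_k(x)|=\mathbb E\big[|\varphi(\eta(x))|\bigm|k\big].$$

For a user of type $k$, let $b$ attain the minimum in Lemma 4.6, and take $f=\operatorname{clip}(b+\gamma_ku_k/\tau)$. Then, pointwise,
$$|\eta|-\eta f=|\eta|\,\mathbf 1_{b\ne h_k}\,\big(2-\gamma_k|u_k|/\tau\big)_+.$$

The contexts with $|\eta|>1/n$ contribute at most $6/T$ in expectation, by Lemma 4.6. At the other contexts, $|\eta|\le3|\varphi(\eta)|$. For each $x$, their conditional expected contribution given $k$ is thus at most
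$$3|u_k(x)|\big(2-\gamma_k|u_k(x)|/\tau\big)_+\le3\tau/\gamma_k.$$
Finally, $\sum_k\pi_k/\gamma_k\le\sum_k(\pi_k+1/K)\le2$. ∎

**Theorem 4.8 (Regret bound for $K$ types).** Let $K,T,T'\ge2$, and let $D$ have finite support. There is $N_0=N_0(D,K,T,T')$ such that, for $N'\ge N_0$, some learner satisfies
$$R\le C\Big(\Lambda\sqrt T+\Lambda^{7/4}K^{1/(4q)}\frac{T^{3/4}}{\sqrt{T'}}\Big)$$
on every $K$-type population. If $T'\ge\ln K$, then $K^{1/(4q)}\le e^{3/4}$.

*Proof.* First suppose that the history law is known, and run Algorithm 1.

*Step 1: complexity of $\mathcal F$.* Fix $x_1,\dots,x_i$, and let $\sigma_1,\dots,\sigma_i$ be independent uniform signs. For each $b\in\mathcal B$,
$$\begin{aligned}
\mathbb E_\sigma\sup_{v\in\mathcal V}\sum_s\sigma_s\operatorname{clip}\big(b(x_s)+v(x_s)/\tau\big)
&\le\frac1\tau\,\mathbb E_\sigma\sup_{v\in\mathcal V}\sum_s\sigma_sv(x_s)\\
&\le\frac{K^{1/(2q)}}\tau\Big(\mathbb E_P\mathbb E_\sigma\Big(\sum_s\sigma_s\varphi(\eta(x_s))\Big)^{2q}\Big)^{1/(2q)}\\
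&\le\frac{\Gamma\sqrt i}{\tau}.
\end{aligned}$$
The first line is contraction. The second uses the definition of $\mathcal V$ and Jensen's inequality. The third uses Khintchine's inequality and $|\varphi|\le1/n$.

Changing one sign changes the supremum on the left by at most $2$. That supremum is therefore sub-Gaussian with variance proxy $i$. Maximizing over $b$ gives
$$\frac1i\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_s\sigma_sf(x_s)\le\frac{\Gamma/\tau+\sqrt{2\ln|\mathcal B|}}{\sqrt i}.\tag{4}$$

*Step 2: regret.* Fix a user. Since $f_{i+1}$ maximizes the empirical correlation, symmetrization bounds $\mathbb E[\max_{f\in\mathcal F}\langle\eta,f\rangle-\langle\eta,f_{i+1}\rangle]$ by twice the right side of (4). The first round costs at most $1$. Adding the approximation error from Lemma 4.7 gives
$$\begin{aligned}
R&\le4+3T\tau+2\sqrt T\Big(\frac\Gamma\tau+\sqrt{2\ln|\mathcal B|}\Big)\\
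&\le4+5\sqrt\Gamma\,T^{3/4}+2\sqrt{2Tm_0\ln K}=:\bar R.
\end{aligned}$$
We have $m_0\ln K=O(\Lambda^2)$. By (1), $\Gamma=O(K^{1/(2q)}\Lambda^{7/2}/T')$. Hence $\bar R$ has the stated order.

*Step 3: finitely many offline users.* Since $X$ is finite, the $K$-type populations form a weakly compact set. The history law and the regret of any fixed online strategy are continuous on this set.

For each attainable history law $\omega$, let $S_\omega$ be the strategy of Algorithm 1. The populations on which $S_\omega$ has regret at least $\bar R+1$ form a compact set, and none of them has law $\omega$. Thus $S_\omega$ has regret below $\bar R+1$ whenever the true law lies in some open neighborhood of $\omega$.

Finitely many of these neighborhoods cover the attainable laws. By the Lebesgue number lemma, there is $\delta>0$ such that every $\delta$-ball of attainable laws lies in one of them. The learner finds an attainable law nearest to the empirical one. It then uses a strategy whose neighborhood contains the $\delta$-ball around that law.

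For sufficiently large $N'$, uniformly in $P$, this ball contains the true law with probability at least $1-1/T$. Regret never exceeds $T$, so $R\le\bar R+2$.

For the last assertion, $T'\ge\max\{2,\ln K\}$ implies $q\ge(\ln K)/3$. ∎

The next theorem needs no cluster assumption and gives an explicit number of offline users.

**Theorem 4.9 (Regret bound of two-round EWC).** Let $T'\ge2$ and $N'\ge C_1KT(d+\ln T)$. On every population with a shared context distribution, Algorithm 2 satisfies
$$R\le T\,l_K(P)+CK^{1/4}T^{3/4}.$$

*Proof.* The mean of $\widehat{\rm dist}(h,h')$ is
$${\rm dist}(h,h')=\mathbb E_P\langle\eta,h-h'\rangle^2.$$
Let $\Delta=\sup_{h,h'}|\widehat{\rm dist}-{\rm dist}|$. Each summand of $\widehat{\rm dist}$ expands into four terms $\pm y_1y_2g(x_1)g'(x_2)$ with $g,g'\in\mathcal H$. These products form a class of VC dimension $O(d)$, so $\mathbb E\Delta\le C\sqrt{d/N'}$. Bounded differences gives $\Pr(\Delta>\mathbb E\Delta+z)\le e^{-N'z^2/32}$.

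For large $C_1$, we therefore have $\Delta\le\alpha$ with probability at least $1-1/T$. The failure event adds at most $1$ to the regret. On the good event, distinct members of $\mathcal C$ have ${\rm dist}>\alpha$. By maximality, every $h\in\mathcal H$ has some $c\in\mathcal C$ with ${\rm dist}(h,c)\le3\alpha$.

Let $W\in\mathbb R^X$ be a centered Gaussian vector with covariance $\mathbb E_P[\eta(x)\eta(x')]$. Then
$$\mathbb E\langle W,h-h'\rangle^2={\rm dist}(h,h'),\qquad\mathbb E\max_{c\in\mathcal C}\langle W,c\rangle\le\mathbb E\langle|W|,1\rangle\le1.$$
Sudakov's inequality gives $\ln|\mathcal C|\le C/\alpha$.

Let $h_1,\dots,h_K$ attain $l_K(P)$, and choose $c_k\in\mathcal C$ with ${\rm dist}(h_k,c_k)\le3\alpha$. Then
$$\mathbb E\max_k|\langle\eta,h_k-c_k\rangle|\le\Big(\sum_k{\rm dist}(h_k,c_k)\Big)^{1/2}\le\sqrt{3K\alpha}.$$
The Hedge bound now gives
$$R\le T\,l_K(P)+\tfrac T2\sqrt{3K\alpha}+C\sqrt{T/\alpha}+1.$$
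Substituting $\alpha=(KT)^{-1/2}$ finishes the proof. ∎

### 4.3 Comparison

Define the minimax regret per user by
$$R^*=\sup_D\ \inf_{N',\,\text{learner}}\ \sup_{P\text{ with }K\text{ types}}R,$$
where $D$ ranges over finitely supported distributions on $\mathbb R^d$.

**Corollary 4.10 (Minimax regret).** Let $K\ge3$ and $T\ge2$.

1. If $T'\ge\max\{2,\ln K\}$, then
$$\frac{\sqrt{d_{\rm eff}T}}{333}\le R^*\le C\ln^{7/4}(KT)\sqrt{d_{\rm eff}T}.$$
2. For fixed $K$ and fixed $T'\ge2$, if $d\ge\sqrt T$, then $R^*=\Theta(T^{3/4})$.

*Proof.* Both lower bounds follow from Theorem 4.4. Following the leader in $\mathcal H$ has regret $O(\sqrt{dT})$ by the VC inequality. Taking the better of this learner and that of Theorem 4.8 proves part 1. Theorem 4.9 with $l_K(P)=0$ proves part 2. ∎

Two rounds is the shortest useful history in the worst case. For $T'=1$, the uniform population on $\{\pm\varepsilon h\}$ has a history law independent of $h$. Lemma 4.2, with $r=\min\{d,T\}$ and $\varepsilon=\sqrt{r/T}/24$, then gives $R\ge\sqrt{rT}/192$.

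For comparison, EWC's Loss-guided Distance scores $K$ rules by the best empirical loss among them on each record. This score has bias $O(\sqrt{\ln K/T'})$, which gives the second row of the table below. The table shows regret per user for $K\ge3$ types, $d\ge T$, $T'\ge\max\{2,\ln K\}$ and unlimited offline users. The notation $\tilde\Theta$ hides powers of $\ln(KT)$.

| Learner | Regret per user |
|---|---|
| Hedge, given the true rules | at most $2\sqrt{T\ln K}$ |
| Hedge over the minimizer of the loss-guided objective | $O(\sqrt{T\ln K}+T\sqrt{\ln K/T'})$ |
| Best learner, shared contexts | $\tilde\Theta(\sqrt T+T^{3/4}/\sqrt{T'})$ |
| Every learner, user-specific contexts | $\Omega(T/T'^2)$ |

The separation from the first row arises in high dimension when $T'\ll\sqrt T$. It does not conflict with the experiments of Zhou et al. (2024), which use two travel metrics and $T'=T$.

## 5 Conclusion

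In this paper, we showed that the length of the offline records limits hierarchical preference learning, even when the clusters are exact and offline users are unlimited. Under a shared context distribution and the conditions of Corollary 4.10, the best regret per user is $\sqrt{d_{\rm eff}T}$ up to logarithmic factors. With user-specific contexts in high dimension, a linear term is necessary for every fixed history length.

Several questions remain. We do not know whether the $1/\sqrt{T'}$ improvement extends to populations without exact types, or how many offline users it requires. The sharp dependence on $T'$ in Theorem 4.5 is also open. Our lower bounds do not cover learners that pool online users, since those users supply longer records.
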